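# Holonomy and Universality of Gauge-Equivariant Intrinsic Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauge-equivariant intrinsic neural operators (GINO) act on differential 1-forms through spectral multipliers of the Hodge Laplacian, scalar gates and radial nonlinearities. Their parameters do not refer to the metric, so one network can be run on many geometries. Their approximation theory, however, has been confined to the linear resolvent on a fixed manifold. We determine the closure of the full architecture. On any compact family of metrics and inputs, a continuous operator is a uniform limit of single-channel networks if and only if it commutes with the centralizer of the holonomy group. For an open dense set of metrics in every dimension at least three, position-dependent gates are unnecessary: multipliers and radial nonlinearities alone approximate every continuous odd natural operator, uniformly across geometries. As a consequence, the optimal worst-case error for the Helmholtz–Hodge projection takes only two values. It is 0 if the holonomy is irreducible and non-Kähler, and 1/2 otherwise, in particular on every oriented surface and every flat torus. A separate multiplier for exact forms removes this obstruction on all geometries.

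## 1 Introduction

Neural operators are used as surrogates for solution maps of partial differential equations. Their basic justification is universal approximation, known for branch–trunk networks [9], Fourier neural operators [20] and averaging neural operators [21], with related constructions on a fixed manifold [8]. These theorems concern a fixed domain. The networks are told where they are, through coordinates, position-dependent biases or a chosen basis, and their width grows with the accuracy.

Geometric architectures give up much of this freedom in order to be independent of frames and transferable between shapes [12, 5, 16]. GINO, introduced by Cheng [10], is a particularly spare example. Its state is one 1-form. Each layer applies a function of the Hodge Laplacian, adds a scalar gate, and rescales the result by a function of its pointwise length. Cheng proves gauge equivariance, studies stability and discretization, and bounds the error with which one linear layer approximates the resolvent. The nonlinear layers are proposed as a way to reach other operators, and general manifolds are named as future work. This leaves open which operators such a network can represent, and whether one set of parameters can serve a whole family of curved geometries.

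We answer both questions.

1. On every closed manifold, and for every compact family of metrics, the networks approximate exactly the continuous operators that commute with all parallel orthogonal automorphisms of the cotangent bundle (Theorem 5.5).
2. On the geometries that we call primitive, networks with constant gates approximate exactly the operators that also commute with isometries (Theorem 5.6). Primitive metrics contain an open dense set. In dimension at least three, these networks are therefore generically universal for odd natural operators (Theorem 6.5), although they receive no coordinates, eigenvectors or curvature features.
3. The Helmholtz–Hodge projection is either approximable to arbitrary accuracy, or no network improves on $f\mapsto f/2$ in the worst case. Holonomy decides which (Theorem 7.1).
4. With a second multiplier for exact forms, oddness is the only constraint on any geometry (Theorem 7.2).

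All four statements hold for a single channel, as in the original definition. We know of no earlier characterization of this kind for an intrinsic operator architecture on curved manifolds.

Several ideas in the proofs come from earlier work.

- Reducing equivariant approximation to separation of points is standard for graph networks [4]. The role of inner products follows [25]. Radial networks with biases were shown to be universal in finite dimensions in [15], and holonomy was related to the separating power of sheaf diffusion on graphs in [7].
- Trading width for depth by means of registers follows [19, 27], and Lie brackets are used for network controllability in [13]. Here no spare channel exists, so the registers must be frequency bands, addressed by a signal that the network builds from its input. The recovery of missing frequencies of a thinly supported signal is inspired by [14].
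- One rigidity argument is a bundle version of the principle that diffusion determines the manifold [2]. The genericity proof uses the link between Laplacian-invariant algebras and submersions [23, 22], jet counting as in [1], and the generic absence of local isometries [24].
- Separate treatment of exact and coexact components appears in [26, 28].

The results are qualitative. We give no bounds on depth, cutoff or size of the parameters.

## 2 Problem Setup and Target Operators

### 2.1 Geometric and Spectral Setting

Let $M$ be a closed connected manifold of dimension $d\ge2$, not necessarily orientable. Let $\mathfrak M$ be its space of smooth metrics, with the $C^\infty$ topology. We write $\Omega^1$ for smooth 1-forms, $H$ for $L^2$ 1-forms and $H^s$ for the Sobolev spaces. Norms and adjoints refer to the metric at hand. The norms are uniformly equivalent on compact subsets of $\mathfrak M$.

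Let $\Delta=\Delta_g=d\delta+\delta d$. A form has *spectrum in* $I$ if its eigencomponents with eigenvalue outside $I$ vanish. It is *band-limited* if $I$ can be taken bounded.

A *filter* is a continuous, compactly supported function $m:[0,\infty)\to\mathbb R$. We write $mu$ for $m(\Delta_g)u$, and the letters $m,p,q,\chi,\psi,\gamma$ always act on forms in this way. For a fixed metric, the projection onto any one eigenspace is given by a filter. Fix a nonincreasing filter $\chi_1$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and put $\chi_R(\lambda)=\chi_1(\lambda/R)$.

### 2.2 Standard Facts

**(F1) Smoothing.** For each filter $m$ and each $s$, the map $g\mapsto m(\Delta_g)$ is continuous in the operator norm $H^{-s}\to H^s$. In particular, $\|mu\|_{L^\infty}\le C\|u\|_{L^1}$ uniformly on compact sets of metrics. Also $\chi_Ru\to u$ in $H^s$ as $R\to\infty$, uniformly on compact subsets of $\mathfrak M\times H^s$.

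These statements follow from elliptic estimates and the resolvent identity. For the first, write $m=(1+\lambda)^{-2n}\tilde m$ and approximate $\tilde m$ by polynomials in $(1+\lambda)^{-1}$.

**(F2) Unique continuation.** An eigenform that vanishes to infinite order at a point is zero [3, 18]. Hence a nonzero band-limited form $v$ vanishes only on a null set. Indeed, at a density point of its zero set, $v$ vanishes to infinite order. So do all $\Delta^jv$, and therefore all eigencomponents of $v$.

**(F3) Commutators.** Since $\Delta=\nabla^*\nabla+\mathrm{Ric}$, for $h,h'\in C^\infty(M)$ we have
$$[\Delta,h]=(\Delta h)-2\nabla_{\operatorname{grad}h},\qquad [[\Delta,h],h']=-2\langle dh,dh'\rangle .$$

### 2.3 Learning Objective

The data range over a compact set $K\subset\mathfrak M\times H$, whose points we write as $k=(g,f)$. This includes compact sets of smoother inputs. A *target* is a continuous map $F:K\to H^s$ with $s\ge0$. It is *approximable* by a class of networks if, for every $\varepsilon>0$, one network $\mathcal N$ in the class satisfies
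$$\sup_{(g,f)\in K}\|\mathcal N(g,f)-F(g,f)\|_{H^s}<\varepsilon .$$

## 3 The Architecture and Its Symmetries

This section defines the networks and identifies the structures that they must preserve.

### 3.1 Layers and Networks

**Definition 3.1 (Networks).** A *radial map* is a pointwise map $\sigma(v)=\rho(|v|_g^2)v$ for which $r\mapsto r\rho(r^2)$ is Lipschitz on $[0,\infty)$. A *gate* is multiplication by a function $b\in C(M)$. A *network* is a finite composition of layers
$$u\longmapsto\sigma\big(m(\Delta_g)u+bu\big),$$
where $m$ is a filter. The parameters $m,b,\rho$ may change from layer to layer but do not depend on $g$. A network is *gate-free* if all its gates are constant.

This is the architecture of [10], with the spectral cutoff absorbed into the support of $m$. Each layer is continuous in $(g,u)$, is Lipschitz in $u$, and fixes 0.

Call a radial map *smooth* if $\rho$ is smooth. Every radial map is a limit of smooth ones, uniformly on compact subsets of $\mathfrak M\times H$. To see this, approximate its profile on bounded intervals with a common linear growth bound, and use uniform integrability. Filters and gates can also be smoothed. Requiring smooth parameters therefore changes none of our theorems.

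### 3.2 The Holonomy Symmetry

Let $G_g$ be the group of parallel orthogonal automorphisms of $T^*M$. Evaluation at a point identifies it with the centralizer of the holonomy group in $O(d)$. It is all of $O(d)$ on a flat torus, and it contains the Hodge star on an oriented surface. Unlike a change of frame, an element of $G_g$ changes the form itself.

**Proposition 3.2 (Symmetries of networks).**

(a) Every network satisfies $\mathcal N(g,Jf)=J\mathcal N(g,f)$ for $J\in G_g$. Every gate-free network also satisfies $\mathcal N(\varphi^*g,\varphi^*f)=\varphi^*\mathcal N(g,f)$ for diffeomorphisms $\varphi$.

(b) $G_g=\{\pm I\}$ if and only if the holonomy group acts irreducibly and $g$ is not Kähler.

*Proof.* (a) An element $J\in G_g$ commutes with gates and radial maps. That it commutes with $\Delta$ is classical [11]. It commutes with $\nabla^*\nabla$ and with the curvature endomorphisms $R(X,Y)$. Diagonalizing the curvature operator gives $\mathrm{Ric}=\sum r_a\omega_a^2$, with each $\omega_a$ in the span of the $R(X,Y)$, so $J$ also commutes with $\mathrm{Ric}$. The second assertion is the naturality of $\Delta$ and of the pointwise norm.

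(b) The reflection in a proper nonzero parallel subbundle lies in $G_g$, as does a parallel orthogonal complex structure. Conversely, suppose the holonomy is irreducible. Then symmetric parallel endomorphisms are scalar. So if $J\ne\pm I$, its skew part is nonzero and has negative scalar square, and a multiple of it is a Kähler structure. ∎

### 3.3 Invariant Subspaces

**Definition 3.3 (Primitive metric).** A closed linear subspace of $H$ is *invariant* if it is stable under all filters and radial maps. The metric $g$ is *primitive* if the only invariant subspaces are 0 and $H$.

Gate-free networks preserve invariant subspaces, so they cannot be universal unless $g$ is primitive. A nonzero eigenform of constant length spans an invariant line. The $L^2$ sections of a parallel subbundle also form an invariant subspace. A primitive metric therefore has no such eigenform and has irreducible holonomy.

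**Lemma 3.4 (Subspaces stable under filters).** Fix $g$. Let $D$ be a linear space of smooth sections of $T^*M$, or of $T^*M\oplus T^*M$, that is stable under filters. Then $D$ contains every band-limited element of its $L^2$ closure $\overline D$. If $D$ is also stable under smooth gates, then $\overline D=L^2(E)$ for a parallel subbundle $E$, and the values of $D$ at each point $x$ fill $E_x$.

*Proof.* An eigenprojection maps $D$ into $D$, and onto a dense subspace of the corresponding eigenspace of $\overline D$. That eigenspace is finite-dimensional, which gives the first assertion.

For the second, the orthogonal projection $\Pi$ onto $\overline D$ commutes with filters, so it preserves smooth sections and commutes with $\Delta$. It commutes with smooth functions, so it is a smooth bundle map. By (F3) it commutes with every $\nabla_{\operatorname{grad}h}$, so it is parallel. Finally, the band-limited sections of $E=\operatorname{ran}\Pi$ are $C^\infty$-dense in its smooth sections. ∎

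For a subspace $\mathcal X\subset C(K,H)$, let $\mathcal X^\infty$ consist of the elements that are continuous as maps $K\to\Omega^1$.

**Lemma 3.5 (Products).** Let $\mathcal X\subset C(K,H)$ be a closed subspace that is stable under filters and radial maps. If $a,a',c\in\mathcal X^\infty$, then $\Delta c$ and $\langle a,a'\rangle c$ lie in $\mathcal X^\infty$.

*Proof.* First, $\Delta c=\lim_R\chi_R\Delta c$, and $\lambda\chi_R(\lambda)$ is a filter.

Elements of $\mathcal X^\infty$ are bounded, so $\mathcal X^\infty$ is stable under $v\mapsto|v|^2v$ and $v\mapsto|v|^4v$. Apply these maps to $a+\varepsilon c$ and take the coefficient of $\varepsilon$. This shows that $\mathcal X^\infty$ is stable under
$$T_1=|a|^2+2\,a\otimes a,\qquad T_2=|a|^4+4|a|^2\,a\otimes a .$$
Since $2T_2-T_1^2=|a|^4$, it is stable under multiplication by polynomials in $|a|^4$. Uniform approximation of the square root gives $|a|^2c\in\mathcal X^\infty$. Now polarize in $a$. ∎

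## 4 Reduction from Many Channels to One

This section shows that one channel can simulate any number of channels, uniformly in the metric. We treat the gated and gate-free classes together. A *pointwise map* will mean a radial map or, in the gated case, a gate.

Let $\mathcal W$ be the smallest closed linear subspace of $C(K,H)$ that contains $(g,f)\mapsto f$ and is stable under filters and pointwise maps. It is the closure of the networks with arbitrarily many linearly mixed channels. Its elements vanish where $f=0$. Throughout this section we assume:

**(H)** Either gates are allowed, or no metric in $K$ has a nonzero eigenform of constant length.

A *transfer* is a map $u\mapsto qN(pu)$, where $N$ is a pointwise map and $p,q\ge0$ are filters with $pq=0$. Let $\mathcal V\subset\mathcal W$ be defined like $\mathcal W$, with transfers in place of pointwise maps. We first prove $\mathcal V=\mathcal W$, and then simulate $\mathcal V$ in one channel.

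### 4.1 Creating High Frequencies

Fix $b_*\in C(M)$ that is smooth on no open set. Fix a $C^1$ function $\rho_*$ that is smooth on no interval, with $\rho_*(\zeta)$ and $\zeta\rho_*'(\zeta)$ bounded. The radial map $\sigma_*(v)=\rho_*(|v|^2)v$ has the bounded symmetric derivative
$$D\sigma_*(c)v=\rho_*(|c|^2)v+2\rho_*'(|c|^2)\langle c,v\rangle c .$$

**Lemma 4.1 (High frequencies).**

(a) Let $c$ be smooth with nonconstant length, and let $v\neq0$ be band-limited. Then none of $b_*v$, $\sigma_*(c)$ and $D\sigma_*(c)v$ is band-limited.

(b) Let $Y\subset\mathfrak M\times H$ be compact, and suppose no $(g,y)\in Y$ has $y$ band-limited. Then there is a filter $q\ge0$, supported beyond any prescribed threshold, with $qy\ne0$ throughout $Y$.

*Proof.* (a) We show that these forms are not smooth. This is clear for $b_*v$. Put $\zeta=|c|^2$. By (F2) there is an open set on which $d\zeta\ne0$, $c\ne0$ and $v\ne0$. There $\zeta$ is a coordinate, so $\rho_*(\zeta)c$ is not smooth.

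On the same set, split $v$ into parts parallel and orthogonal to $c$. Then
$$D\sigma_*(c)v=(\rho_*+2\zeta\rho_*')v^\parallel+\rho_*v^\perp .$$
If this were smooth, then $\rho_*$ or $\rho_*+2\zeta\rho_*'$ would be smooth on an interval in $(0,\infty)$. In the second case $\rho_*$ would be smooth there too, as the solution of a linear ODE.

(b) Each point of $Y$ admits such a filter, which also works nearby. Add up finitely many of them. ∎

### 4.2 Recovering Pointwise Maps from Transfers

A transfer cannot return information to the frequencies it reads from. We get around this by cutting the output into pieces of small support. The low frequencies of such a piece can be recovered from its high frequencies by thresholding.

**Proposition 4.2 (Transfers suffice).** $\mathcal V=\mathcal W$.

*Proof.* We must show $N(w)\in\mathcal V$ for $w\in\mathcal V$ and every pointwise map $N$. By continuity, assume that $w(k)$ has spectrum in one bounded interval for all $k$. We call such elements band-limited. By (F1), $\mathcal V$ is also stable under transfers in which $p$ or $q$ has the form $1-\chi_R$.

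*Step 1: the thresholding estimate.* Let $w$ have spectrum in $[0,R]$. Suppose $N(w)=\sum_iz_i$ is a finite sum, where $z_i=N_i(w)$ for pointwise maps $N_i$. Put $\theta_i=\operatorname{vol}\{z_i\ne0\}$, and suppose $|z_i|\le C_0$ and $\sum\theta_i\le C_0$.

For $\beta>0$ let $\tau_\beta(v)=(1-\beta/|v|)_+v$, which is a radial map. Put $y_i=(1-\chi_{4R})z_i$. Then
$$y_i=(1-\chi_{4R})N_i(\chi_Rw)\in\mathcal V,\qquad \chi_R\tau_\beta(y_i)=\chi_R\tau_\beta\big((1-\chi_{2R})y_i\big)\in\mathcal V .$$
By (F1), $\|y_i-z_i\|_{L^\infty}\le C_1\theta_i$. There are two cases.

- If $C_1\theta_i\le\beta$, then $\tau_\beta(y_i)$ vanishes where $z_i$ does, and is within $2\beta$ of $z_i$ elsewhere. So $\|\tau_\beta(y_i)-z_i\|_{L^1}\le2\beta\theta_i$.
- Otherwise, $\|\tau_\beta(y_i)-z_i\|_{L^1}\le\|y_i\|_{L^1}+\|z_i\|_{L^1}\le C\theta_i\le CC_1\theta_i^2/\beta$.

Summing and applying (F1) again gives, at every $k\in K$,
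$$\Big\|\chi_RN(w)-\sum_i\chi_R\tau_\beta(y_i)\Big\|_{L^2}\le C\Big(\beta+\beta^{-1}\sum_i\theta_i^2\Big),\tag{4.1}$$
where $C$ depends only on $C_0$, $R$ and $K$.

*Step 2: gates.* For $N=b$, take $N_i=\eta_ib$, where $(\eta_i)$ is a partition of unity on $M$ with small supports and bounded overlap. Then $\sum\theta_i^2\to0$ as the partition is refined. Letting $\beta\to0$ and then $R\to\infty$ gives $bw\in\mathcal V$.

*Step 3: perturbing level sets.* Let $N$ be radial. Since $N\circ\tau_r\to N$ uniformly as $r\to0$, we may assume that $N(v)=0$ for $|v|\le r$. On the compact set $K'=\{k:\sup|w(k)|\ge r/2\}$ we have $f\ne0$.

Fix $k\in K'$ and a filter $p\ge0$ for which $pf$ is a nonzero eigenform. By (H) and Lemma 4.1(a), some pointwise map sends $pf$ to a form with infinitely many nonzero eigencomponents. The components beyond the support of $p$ are values at $k$ of transfers of $f$. Linear independence is an open condition. By compactness there are therefore band-limited $c_1,\dots,c_n\in\mathcal V$ such that $c_1(k),\dots,c_n(k)$ span a subspace of $H$ of dimension at least $d+1$, for every $k\in K'$.

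For $a\in\mathbb R^n$ put $w_a=w+\sum a_jc_j$. We claim that, for each $k\in K'$,
$$\{(a,x,y):|w_a(x)|=|w_a(y)|\}\ \text{is a null subset of }\mathbb R^n\times M\times M.\tag{4.2}$$

The Gram matrix $Q(x)=(\langle c_i(x),c_j(x)\rangle)$ has rank at most $d$. Suppose it were constant on a set of positive measure. Its kernel has dimension at least $n-d$, so it would contain some $a$ with $\sum a_jc_j\ne0$. This form would vanish on that set, contradicting (F2). Thus $Q(x)\ne Q(y)$ for almost all $(x,y)$. For these pairs, $|w_a(x)|^2-|w_a(y)|^2$ is a nonzero polynomial in $a$. Fubini's theorem proves (4.2).

*Step 4: radial maps.* Let $\mathbb E$ denote the average over $a\in[-\varepsilon,\varepsilon]^n$, with $\varepsilon$ so small that $|w_a-w|<r/2$. Take $N_i(v)=\eta_i(|v|)N(v)$, where the $\eta_i$ are the hat functions of a grid of mesh $\mu$ on $[0,\infty)$. Apply Step 1 to $w_a$, with $R$ large. The constant $C_0$ is independent of $a$ and $\mu$.

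Outside $K'$ all $\theta_i$ vanish. On $K'$,
$$\mathbb E\sum_i\theta_i^2\le2\,\mathbb E\iint\chi_1\!\Big(\frac{\big||w_a(x)|-|w_a(y)|\big|}{2\mu}\Big)\,d\mathrm{vol}(x)\,d\mathrm{vol}(y).$$
The right side is continuous in $k$, and by (4.2) it decreases to 0 as $\mu\downarrow0$. By Dini's theorem the convergence is uniform on $K'$.

Averages of continuous families in the closed subspace $\mathcal V$ lie in $\mathcal V$. Averaging (4.1), and letting $\mu\to0$ and then $\beta\to0$, gives $\mathbb E\,\chi_RN(w_a)\in\mathcal V$. Finally let $R\to\infty$ and $\varepsilon\to0$. ∎

### 4.3 Shears and Memory Operations

Let $\mathcal S$ be the set of continuous maps $\mathfrak M\times H\to H$ that can be approximated by networks of the given class on every compact set. It is closed under uniform limits on compact sets. Since networks are Lipschitz, it is also closed under composition.

**Lemma 4.3 (Shears).** For every transfer $u\mapsto qN(pu)$, the map $u\mapsto u+qN(pu)$ belongs to $\mathcal S$.

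*Proof.* Put $\psi_\varepsilon=\varepsilon(p+\varepsilon)/(q+\varepsilon)$. Both $\psi_\varepsilon$ and $1/\psi_\varepsilon$ are a constant plus a filter, and $I+\varepsilon^2N$ is a pointwise map. Hence
$$\psi_\varepsilon^{-1}(I+\varepsilon^2N)(\psi_\varepsilon u)=u+\varepsilon^2\psi_\varepsilon^{-1}N(\psi_\varepsilon u)$$
is a network. Because $pq=0$, we have $|\psi_\varepsilon-p|\le\varepsilon$ and $|\varepsilon^2\psi_\varepsilon^{-1}-q|\le\varepsilon$. Let $\varepsilon\to0$. ∎

**Lemma 4.4 (Writing and reading).** Let $\chi,\gamma,p_j,q_j$ ($1\le j\le n$) be nonnegative filters. Assume that $\gamma=1$ on the support of each $p_j$ and that $\gamma\chi=\gamma q_j=\chi q_j=0$. Put $A_j=b_*$ in the gated case and $A_j=D\sigma_*(p_ju)$ in the gate-free case. For $\alpha>0$ define the operators
$$B=\sum_jq_jA_j\chi,\qquad U=B(B^*B+\alpha)^{-1/2},$$
which depend on $(g,u)$. Then $u\mapsto u+tUu$ and $u\mapsto u+tU^*u$ belong to $\mathcal S$ for all real $t$.

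*Proof.* Consider norm-continuous families $X(g,u)$ of bounded operators that depend on $u$ only through $\gamma u$ and satisfy $\gamma X=0$. Let $\mathfrak g$ be the set of those for which $u\mapsto e^{tX}u$ lies in $\mathcal S$ for all $t$.

These maps leave $\gamma u$ unchanged, so composing them amounts to multiplying the operators. By the Lie product and commutator formulas, $\mathfrak g$ is a Lie algebra. It is closed under norm limits that are uniform on compact sets.

The family $B$ is norm-continuous by (F1). In the gate-free case, two shears give
$$u\longmapsto u+t\,q_j\,\frac{\sigma_*(p_ju+\varepsilon\chi u)-\sigma_*(p_ju)}{\varepsilon},$$
which tends to $u+tq_jA_j\chi u$ as $\varepsilon\to0$. In the gated case the latter map is itself a shear. Composing over $j$ gives $I+tB$, which equals $e^{tB}$ because $B^2=0$. So $B\in\mathfrak g$. Exchanging $\chi$ and $q_j$ gives $B^*\in\mathfrak g$.

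From $B^2=0$ we also obtain
$$\big[[B,B^*],\,B(B^*B)^i\big]=2B(B^*B)^{i+1}\qquad(i\ge0).$$
Thus $\mathfrak g$ contains $B$ times every polynomial in $B^*B$, and hence contains $U$. By symmetry it contains $U^*=B^*(BB^*+\alpha)^{-1/2}$. Since also $U=(BB^*+\alpha)^{-1/2}B$, we have $U^2=0$. Therefore $e^{tU}=I+tU$ and $e^{tU^*}=I+tU^*$. ∎

### 4.4 The Single-Channel Theorem

**Theorem 4.5 (One channel suffices).** Under (H), the closure of the networks in $C(K,H)$ is $\mathcal W$.

*Proof.* Networks lie in $\mathcal W$. By Proposition 4.2, a dense subset of $\mathcal W$ consists of the outputs $w_L$ of finite recursions
$$w_0=\chi_Rf,\qquad w_\ell=T_\ell\Big(\sum_{i<\ell}a_{\ell i}w_i\Big),$$
where each $T_\ell$ is a filter or a transfer. Fix such a recursion. Choose $\Lambda$ so that all its filters are supported in $[0,\Lambda]$, and put $\chi=\chi_\Lambda$. For $\eta>0$ let $K_\eta=\{k:\|w_0(k)\|\ge\eta\}$.

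We use the *working band* $[0,2\Lambda]$, a *carrier band*, and $L+1$ *memory bands*. The carrier and memory bands will be disjoint compact intervals in $(4\Lambda,\infty)$.

*Step 1: the carrier.* In the gated case no carrier is needed. We take $n=1$, $K_1=K_\eta$ and $p_1=\gamma=0$.

In the gate-free case, at each $k\in K_\eta$ some nonnegative filter, supported in the working band, turns $w_0$ into a nonzero eigenform. By (H) its length is nonconstant, and nonconstant length persists near $k$. So $K_\eta$ is covered by finitely many compact sets $K_i'$, with such filters $p_i'$, for which $p_i'w_0$ has nonconstant length on $K_i'$.

By Lemma 4.1, choose successively filters $q_i'\ge0$ with disjoint supports in $(4\Lambda,\infty)$ such that $q_i'\sigma_*(p_i'w_0)\ne0$ on $K_i'$. By shears, we change the state from $w_0$ to $w_0+c$, where
$$c=\sum_iq_i'\sigma_*(p_i'w_0).$$
Then $c\ne0$ on $K_\eta$. Choose the carrier band to contain the supports of the $q_i'$ in its interior.

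The same covering argument, applied to $c$, gives compact sets $K_1,\dots,K_n$ covering $K_\eta$ and filters $p_j\ge0$, supported in the carrier band, such that $p_jc$ has nonconstant length on $K_j$. Let $\gamma\ge0$ be a filter equal to 1 on the carrier band and to 0 on the working band. The component $c$ stays unchanged until the last layer, so $A_j=D\sigma_*(p_jc)$ throughout.

*Step 2: the memory bands.* Consider the pairs $(k,v)$ with $k\in K_j$, $\|v\|=1$, and $v$ having spectrum in the working band. By (F1) they form a compact set. By Lemma 4.1 there is a filter $q_j\ge0$, supported beyond all filters chosen so far, with $q_jA_jv\ne0$ on this set.

The $q_j$ have disjoint supports. By compactness, the operator $B$ of Lemma 4.4 therefore satisfies $\|Bv\|\ge c_0\|\chi v\|$ on $K_\eta$, for some $c_0>0$ and all $v\in H$. Since $I-U^*U=\alpha(B^*B+\alpha)^{-1}$,
$$\|(I-U^*U)\chi\|=\|\chi(I-U^*U)\|\le c_0^{-1}\|\alpha B(B^*B+\alpha)^{-1}\|\le\frac{\sqrt\alpha}{2c_0}\quad\text{on }K_\eta.\tag{4.3}$$
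Also $\|U\|\le1$ on all of $K$.

Repeat this construction $L+1$ times to obtain $U_0,\dots,U_L$ with disjoint memory bands. The operator $U_\ell$ maps the working band into the $\ell$-th memory band and annihilates the other bands. Its adjoint maps that memory band into the working band and annihilates the others.

*Step 3: the simulation.* For a filter $m$ supported in the working band, the linear layer $m+1-\chi_{2\Lambda}$ applies $m$ there and preserves the other bands. A transfer $qN(p\,\cdot)$ can be applied to the working content $v$ by two such layers and one shear:
$$v\longmapsto\sqrt p\,v\longmapsto\sqrt p\,v+\sqrt q\,N(pv)\longmapsto qN(pv).$$

First apply $I+U_0$, which stores $w_0$. Then, for $\ell=1,\dots,L$:

1. Erase the working band.
2. Apply $I+a_{\ell i}U_i^*$ for each $i<\ell$.
3. Apply $T_\ell$ in the working band.
4. Apply $I+U_\ell$.

Finish with the filter $\chi$. By Lemmas 4.3 and 4.4 the whole composition belongs to $\mathcal S$. Its output is $\tilde w_L$, where
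$$\tilde w_0=w_0,\qquad\tilde w_\ell=T_\ell\Big(\sum_{i<\ell}a_{\ell i}U_i^*U_i\tilde w_i\Big).$$

The $T_\ell$ are Lipschitz and fix 0, and $\|U_i\|\le1$. Hence $\|w_L\|+\|\tilde w_L\|\le C\|w_0\|$, with $C$ independent of $\eta$ and $\alpha$. The error outside $K_\eta$ is therefore at most $C\eta$. On $K_\eta$ we have $\tilde w_i=\chi\tilde w_i$, so (4.3) and induction show that $\tilde w_L\to w_L$ uniformly as $\alpha\to0$. Choose $\eta$ first and then $\alpha$. ∎

## 5 Sobolev Operator Approximation across Geometries

This section identifies $\mathcal W$ and deduces the two characterizations. In the gate-free case we assume that all metrics in $K$ are primitive, so (H) holds in both cases.

### 5.1 Reduction to Indistinguishable Points

Let $\mathcal A\subset C(K\times M)$ be the unital algebra generated by the functions $\langle w,w'\rangle$ with $w,w'\in\mathcal W^\infty$, together with $C^\infty(M)$ in the gated case. By Lemma 3.5, $\mathcal W^\infty$ is an $\mathcal A$-module. Write $(k,x)\sim(k',x')$ if $\mathcal A$ does not separate these points. The next lemma is the Stone–Weierstrass theorem for modules.

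**Lemma 5.1 (Localization).** Let $F:K\to\Omega^1$ be continuous. If on each equivalence class $F$ agrees with some element of $\mathcal W^\infty$, then $F\in\mathcal W$.

*Proof.* The quotient of $K\times M$ by $\sim$ is compact Hausdorff, and $\mathcal A$ is dense in its continuous functions. Each class has a saturated open neighborhood on which some element of $\mathcal W^\infty$ is within $\varepsilon$ of $F$. Combine finitely many of these elements by a partition of unity on the quotient, and approximate the partition by elements of $\mathcal A$. ∎

### 5.2 Rigidity of Indistinguishable Points

Fix $(k,x)\sim(k',x')$, with $k=(g,f)$ and $k'=(g',f')$. Put
$$\Gamma=\{(w(k),w(k')):w\in\mathcal W^\infty\},$$
and let $D$ and $D'$ be its two projections. Then
$$|u(x)|_g=|u'(x')|_{g'}\qquad\text{for all }(u,u')\in\Gamma.\tag{5.1}$$

**Lemma 5.2 (Graph property).** $\Gamma$ is the graph of a linear bijection $\Phi:D\to D'$. In particular, $f=0$ if and only if $f'=0$.

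*Proof.* By (5.1), all elements of $D_0=\{u:(u,0)\in\Gamma\}$ vanish at $x$. In the gated case, Lemma 3.4 then gives $D_0=0$.

In the gate-free case the closure of $D_0$ is invariant. If it were $H$, then $D_0$ would contain all band-limited forms, and these do not all vanish at $x$. So again $D_0=0$. The same argument applies with $k$ and $k'$ exchanged. Finally, $D=0$ exactly when $f=0$. ∎

**Lemma 5.3 (Rigidity with gates).** In the gated case, if $f\neq0$, then $x'=x$, $g'=g$, and $\Phi$ is the restriction of some $J\in G_g$.

*Proof.* Since $C^\infty(M)\subset\mathcal A$, we have $x'=x$. Let $(u,u')\in\Gamma$ and $h\in C^\infty(M)$. The space $\Gamma$ is stable under $\Delta_g\oplus\Delta_{g'}$ and under smooth gates. By (F3) it contains $(|dh|_g^2u,|dh|_{g'}^2u')$. Subtracting $|dh|_{g'}^2(u,u')$ and using Lemma 5.2 gives
$$(|dh|_g^2-|dh|_{g'}^2)\,u=0 .$$
Take for $u$ a nonzero eigenform in $D$. By (F2), $g=g'$.

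The same subtraction, applied to $(|u|^2u,|u'|^2u')$, shows that $|u|^2-|u'|^2$ annihilates both $u$ and $u'$. Hence $|u|=|u'|$ everywhere.

By Lemma 3.4, the values of $\Gamma$ fill a parallel subbundle of $T^*M\oplus T^*M$. This subbundle is therefore the graph of a parallel isometry $E\to E'$ between parallel subbundles of $T^*M$. So $E_x$ and $E'_x$ are isomorphic orthogonal representations of the holonomy group. By complete reducibility their orthogonal complements are isomorphic too, and polar decomposition makes that isomorphism orthogonal. The isometry thus extends to an element of $G_g$. ∎

**Lemma 5.4 (Rigidity without gates).** In the gate-free case, if $f\ne0$, there are a diffeomorphism $\varphi$ and $J\in G_g$ such that $g'=\varphi^*g$, $\varphi(x')=x$, and $\Phi$ is the restriction of $\varphi^*J$.

*Proof.* By primitivity and Lemma 3.4, $D$ and $D'$ contain all band-limited forms for their respective metrics.

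The map $\Phi$ commutes with smooth radial maps. Choose one whose $\rho$ vanishes exactly on $[0,r^2]$. Since $\Phi$ is injective, $\sup|u|\le r$ holds if and only if $\sup|\Phi u|\le r$. So $\Phi$ extends to a bijective sup-norm isometry between the spaces of continuous forms. By Lemma 3.5 and continuity,
$$\Phi(\langle a,a'\rangle_g\,u)=\langle\Phi a,\Phi a'\rangle_{g'}\,\Phi u .$$

Every continuous function is a finite sum of inner products of continuous forms. Conjugation by $\Phi$ therefore sends multiplication operators to multiplication operators, and so does conjugation by $\Phi^{-1}$. This defines an algebra automorphism of $C(M)$, which must be $h\mapsto h\circ\varphi$ for a homeomorphism $\varphi$. Consequently
$$\langle\Phi a,\Phi a'\rangle_{g'}=\langle a,a'\rangle_g\circ\varphi,\qquad(\Phi u)(y)=V(y)\,u(\varphi(y)),\tag{5.2}$$
with linear isometries $V(y)$. Comparing with (5.1) gives $\varphi(x')=x$.

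Inner products of band-limited forms span a $C^\infty$-dense subspace of $C^\infty(M)$, which contains local coordinates near every point. By (5.2), their compositions with $\varphi$ are smooth. So $\varphi$ is smooth, and by symmetry so is $\varphi^{-1}$. Band-limited forms provide local frames, so $V$ is smooth as well.

The identity $\Phi\Delta_g=\Delta_{g'}\Phi$ now extends from $D$ to $\Omega^1$. The second formula in (F3) gives $|dh|_g^2\circ\varphi=|d(h\circ\varphi)|_{g'}^2$, so $g'=\varphi^*g$. Then $J=(\varphi^*)^{-1}\Phi$ is an orthogonal bundle map commuting with $\Delta_g$. By the first formula in (F3), it is parallel. ∎

### 5.3 Main Approximation Theorems

**Theorem 5.5 (Holonomy characterization).** Let $K\subset\mathfrak M\times H$ be any compact set. A target $F:K\to H^s$ is approximable by networks if and only if
$$F(g,Jf)=JF(g,f)$$
whenever $J\in G_g$ and both arguments lie in $K$.

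*Proof.* Necessity is Proposition 3.2. For sufficiency, assume first that $F$ is continuous into $\Omega^1$. We verify the hypothesis of Lemma 5.1 on the class of $(k,x)$.

If $f=0$, then $f'=0$ throughout the class. Taking $J=-I$ shows that $F$ vanishes there, so $w=0$ works.

Let $f\ne0$, and write $\overline D=L^2(E)$ by Lemma 3.4. The reflection in $E$ belongs to $G_g$ and fixes $f$, so it fixes $F(k)$. Thus $F(k)(x)\in E_x$, and some $w\in\mathcal W^\infty$ has $w(k)(x)=F(k)(x)$.

Now let $(k',x')\sim(k,x)$, and take $J$ from Lemma 5.3. We have $mf'=Jmf$ for all filters $m$, so $f'=Jf$. Hence $F(k')=JF(k)$, and also $w(k')=Jw(k)$. So $F$ and $w$ agree on the whole class. Lemma 5.1 gives $F\in\mathcal W$, and by Theorem 4.5, $F$ is a uniform $L^2$ limit of networks.

For a general target, $\chi_RF$ satisfies the same symmetry condition and is continuous into $\Omega^1$. If networks $\mathcal N_j$ tend to $\chi_RF$ uniformly in $L^2$, then the networks $\chi_{2R}\mathcal N_j$ tend to $\chi_RF$ uniformly in $H^s$. Finally, $\chi_RF\to F$ uniformly in $H^s$. ∎

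**Theorem 5.6 (Characterization without gates).** Suppose all metrics in $K$ are primitive. A target $F:K\to H^s$ is approximable by gate-free networks if and only if
$$F(\varphi^*g,\varphi^*Jf)=\varphi^*JF(g,f)$$
whenever $\varphi$ is a diffeomorphism, $J\in G_g$, and both arguments lie in $K$.

*Proof.* We follow the preceding proof. Only the classes with $f\ne0$ need a different argument. There $D$ contains all band-limited forms, so some $w\in\mathcal W^\infty$ has $w(k)(x)=F(k)(x)$.

For an equivalent point $(k',x')$, Lemma 5.4 gives $k'=(\varphi^*g,\varphi^*Jf)$ and $\varphi(x')=x$. Therefore $(F-w)(k')=\varphi^*J(F-w)(k)$, and this form vanishes at $x'$. ∎

### 5.4 Discussion and Consequences

**Corollary 5.7 (Universality on a fixed geometry).** Fix $g$. Networks approximate every continuous odd operator $H\to H^s$ on compact sets if and only if the holonomy is irreducible and $g$ is not Kähler. Gate-free networks do so if and only if $g$ is primitive and not Kähler.

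*Proof.* The conditions are necessary. Some linear operator of rank one fails to commute with a given $J\ne\pm I$, and some fails to preserve a given proper nonzero invariant subspace.

Sufficiency follows from Proposition 3.2(b) and the two theorems, once we know that a primitive metric has no nontrivial isometry. A nontrivial isometry group is a compact Lie group, so it has a nontrivial finite subgroup. The forms fixed by that subgroup would be a proper nonzero invariant subspace. ∎

For example, networks with gates are universal for odd operators on round spheres and closed hyperbolic manifolds of dimension at least three. On an oriented surface, by contrast, the inverse of $\Delta+V$, for a positive symmetric bundle map $V$, is approximable on all compact sets exactly when $V$ is a scalar function.

Additional linearly mixed channels do not enlarge the closure in Theorem 5.5. Neither do gates computed from lengths and curvature scalars, since all these operations commute with $G_g$.

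## 6 Universality for Generic Metrics

This section proves that Theorem 5.6 applies to an open dense set of metrics. We show that a proper invariant subspace forces a special local structure, and then exclude these structures by counting jets.

### 6.1 A Local Criterion for Primitivity

**Definition 6.1 (Exceptional point).** A point is *exceptional* for $g$ if one of the following holds on some neighborhood of it.

(a) There is a 1-form $u$ with $|u|=1$ and $\Delta u=\lambda u$ for a constant $\lambda$.

(b) There is a submersion $\pi$ to $\mathbb R^r$, with $0<r<d$, such that $\Delta$ maps functions of $\pi$ to functions of $\pi$.

(c) $d\ge4$ and $g$ is Kähler.

Let $S$ be the scalar curvature, and put $\kappa_g=(S,\Delta S,\dots,\Delta^{2d}S):M\to\mathbb R^{2d+1}$.

**Proposition 6.2 (Criterion for primitivity).** If $g$ has no exceptional point and $\kappa_g$ is injective, then $g$ is primitive.

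*Proof.* Let $X\ne0$ be an invariant subspace, and let $X^\infty$ be its smooth elements. Choose a nonzero eigenform $u\in X$. Consider the algebra
$$\mathcal B=\{h\in C^\infty(M):hX^\infty\subset X^\infty\}.$$
By Lemma 3.5, applied with $K$ a point, $\mathcal B$ contains all inner products of elements of $X^\infty$. For $h,h'\in\mathcal B$, (F3) shows that $\mathcal B$ contains $\langle dh,dh'\rangle$, and hence also
$$|u|^2\Delta h=\langle[\Delta,h]u,u\rangle+\langle dh,d|u|^2\rangle .$$

Let $r$ be the maximal dimension of $\{dh(x):h\in\mathcal B\}$. By (F2) there is a nonempty open set $O$ on which $u\ne0$ and some $\pi=(h_1,\dots,h_r)\in\mathcal B^r$ is a submersion.

If $r=0$, then $|u|$ is constant, which is case (a). If $0<r<d$, then locally in $O$ every element of $\mathcal B$ is a function of $\pi$. So $\langle dh_i,dh_j\rangle$ and $\Delta h_i$ are functions of $\pi$, and the chain rule gives case (b). Therefore $r=d$.

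Next, suppose that $\mathcal B$ does not separate $x\in O$ from $y\in M$. The matrix $Q=(\langle dh_i,dh_j\rangle)$ takes the same invertible value at $x$ and $y$, so $\pi$ is a chart at both points. In either chart $Q$ is the inverse metric, and
$$\partial_ih=\sum_j(Q^{-1})_{ij}\langle dh_j,dh\rangle .$$
By induction, each partial derivative of each entry of $Q$ is given in both charts by the same element of $\mathcal B$, divided by the same power of $\det Q$. The two coordinate expressions of $g$ thus have the same Taylor series. Hence $\kappa_g(x)=\kappa_g(y)$, and $x=y$.

By the Stone–Weierstrass theorem, every continuous function with compact support in $O$ is a uniform limit of elements of $\mathcal B$. Multiplication by such a function preserves $X$.

After shrinking $O$, the values of $X^\infty$ span a nonzero subbundle $E$ over $O$, with a frame taken from $X^\infty$. For $w\in X^\infty$, the form
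$$2\nabla_{\operatorname{grad}h_i}w=(\Delta h_i)w-[\Delta,h_i]w$$
takes values in $E$. So $E$ is parallel. If it were proper, the local de Rham theorem would make $g$ a product, and projection to one factor would give case (b). Hence $E=T^*O$.

It follows that $X$ contains all continuous forms with compact support in $O$. Every eigenform in $X^\perp$ vanishes on $O$, and so is zero by (F2). Since $X^\perp$ is spanned by eigenforms, $X=H$. ∎

### 6.2 Jet Counts

We use the jet and multijet transversality theorems [17] in the following form. A residual set of metrics has $n$-jets avoiding a given finite union of submanifolds of codimension greater than $d$. The same holds for pairs of jets at distinct points, in codimension greater than $2d$.

**Lemma 6.3 (Exceptional points are avoidable).** The metrics without exceptional points contain an open dense subset of $\mathfrak M$.

*Proof.* Put $e=d(d+1)/2$ and $\nu_n=\binom{n+d}{d}$. The $n$-jets of metrics at $0\in\mathbb R^d$ form an open set of dimension $e\nu_n$. We show that the jets of metrics exceptional at 0 lie in a semialgebraic set of dimension at most
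$$(e-1)\nu_n+O(n^{d-1}).\tag{6.1}$$

*Case (a).* Write $g=\exp(2h)g_0$ with $\det g_0=1$. The condition $|u|_g=1$ says that $h=\log|u|_{g_0}$, so $g=|u|_{g_0}^2g_0$. The conformal change formula for $\delta$ gives
$$\Delta_gu=\exp(-2h)\big(\Delta_{g_0}u-(d-2)\,d\langle dh,u\rangle_{g_0}\big)+\text{terms of order at most one in }u\text{ and }h.$$
Put $\xi=dx^1$, and take all norms with respect to $g_0$. After substituting for $h$, the coefficient of $\partial_1^2u$ is $-\exp(-2h)$ times the linear map
$$v\longmapsto|\xi|^2v+(d-2)\frac{\langle\xi,u\rangle\langle u,v\rangle}{|u|^2}\,\xi .$$
Its eigenvalues are $|\xi|^2$ and $|\xi|^2+(d-2)\langle\xi,u\rangle^2/|u|^2$, so it is invertible.

We can therefore solve $\Delta_gu=\lambda u$ for $\partial_1^2u$ and differentiate repeatedly. This expresses the $n$-jets of $u$ and $g$ semialgebraically through $\lambda$, the $n$-jet of $g_0$, and those derivatives of $u$ of order at most $n$ that contain $\partial_1$ at most once. The jet of $g_0$ has $(e-1)\nu_n$ parameters, and the other data have $O(n^{d-1})$.

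*Case (b).* The identity $2\langle dh,dh'\rangle=h\Delta h'+h'\Delta h-\Delta(hh')$ shows that $\pi$ is a Riemannian submersion for some metric on its image. Choose Fermi coordinates $(t,z^1,\dots,z^{r-1})$ about a hypersurface in the image, and pull them back. Complete them to a chart by functions $z^r,\dots,z^{d-1}$ that are constant along $\operatorname{grad}t$.

In this chart $g=dt^2+\hat g_{ij}dz^idz^j$. The function $\Delta t=-\frac12\partial_t\log\det\hat g$ is a function of $\pi$, so
$$\partial_t\partial_{z^{d-1}}\log\det\hat g=0 .$$
The $n$-jet of $\det\hat g$ thus has $O(n^{d-1})$ parameters. The normalization of $\hat g$ to determinant one has $(e-d-1)\nu_n$, and the change of chart has at most $d\nu_{n+1}$. The total satisfies (6.1).

*Case (c).* The metric is determined by a holomorphic chart and one real potential. This gives at most $d\nu_{n+1}+\nu_{n+2}$ parameters, and $d+1\le e-1$ for $d\ge4$.

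A semialgebraic set and its Zariski closure have the same dimension [6, Proposition 2.8.2]. For large $n$, the Zariski closure of the exceptional jets therefore has codimension greater than $d$. It is invariant under changes of chart, so it defines a closed subset of the jet bundle that is a finite union of submanifolds. The metrics whose jets avoid this subset form an open set, which is dense by transversality. ∎

**Lemma 6.4 (Curvature separates points).** The metrics for which $\kappa_g$ is an embedding form an open dense set.

*Proof.* Openness is standard. Along the variation $\exp(2\varepsilon h)g$, the derivative of $\Delta^jS$ is $2(d-1)\Delta^{j+1}h$ plus terms of lower order in $h$.

In normal coordinates $y$ at $x$, take $h=|y|^{2j+2}$ and $h=y^i|y|^{2j+2}$, for $0\le j\le2d$. Ordered by degree, these variations act on the quantities $\Delta^jS(x)$ and $\partial_i\Delta^jS(x)$ by a triangular matrix with nonzero diagonal. So the map from a sufficiently high jet of $g$ at $x$ to the 1-jet of $\kappa_g$ is a submersion.

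It follows that noninjectivity of $d\kappa_g(x)$ has codimension $d+2$. Likewise, $\kappa_g(x)=\kappa_g(y)$ for $x\ne y$ has codimension $2d+1$. Transversality gives density. ∎

### 6.3 The Generic Universality Theorem

Call a target *odd* if $F(g,-f)=-F(g,f)$, and *natural* if $F(\varphi^*g,\varphi^*f)=\varphi^*F(g,f)$ for diffeomorphisms $\varphi$. Both identities are required only when both arguments lie in $K$.

**Theorem 6.5 (Generic universality).** Suppose $d\ge3$, or $M$ is a nonorientable surface. There is an open dense set $\mathfrak U\subset\mathfrak M$ such that, for every compact $K\subset\mathfrak U\times H$, a target $F:K\to H^s$ is approximable by gate-free networks if and only if it is odd and natural.

On an oriented surface the same holds, with the condition of Theorem 5.6 for $G_g=\{\cos\theta+\sin\theta\,\star\}$.

*Proof.* Let $\mathfrak U$ be the intersection of the open dense sets in Lemmas 6.3 and 6.4. By Proposition 6.2 its metrics are primitive, so their holonomy is irreducible.

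Except on orientable surfaces, these metrics are not Kähler, and $G_g=\{\pm I\}$. On an oriented surface, $G_g$ contains the rotations and, by irreducibility, no reflection. Apply Theorem 5.6. ∎

**Discussion.** In dimension at least three the theorem covers, for example, $\mathrm{Ric}_gf$, $\operatorname{diam}(M,g)f$ and the Stokes resolvent. For each of them, one network works simultaneously on a whole compact family of generic geometries. Its parameters are two scalar functions and one constant per layer. No spectral gap or simplicity of eigenvalues is assumed. If $K$ contains no pair $(g,\pm f)$, then oddness imposes no condition.

## 7 The Helmholtz–Hodge Decomposition

This section applies the characterization to the orthogonal projection $P=P_g$ onto exact forms. The Leray projection is $I-P$.

### 7.1 A Dichotomy for the Approximation Error

Define
$$\operatorname{err}(g)=\sup_Y\ \inf_{\mathcal N}\ \sup_{f\in Y}\|\mathcal N(g,f)-Pf\|_{L^2},$$
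where $Y$ ranges over compact subsets of the unit ball of $H$, and $\mathcal N$ over all networks.

**Theorem 7.1 (Zero or one half).** If the holonomy of $g$ is irreducible and $g$ is not Kähler, then $\operatorname{err}(g)=0$. In all other cases $\operatorname{err}(g)=1/2$.

*Proof.* The first assertion is Corollary 5.7. The layer $f\mapsto f/2$ has error exactly $\|f\|/2$, so $\operatorname{err}(g)\le1/2$ always.

Put $\mathcal E=\mathcal N(g,\cdot)-P$. For $J\in G_g$, Proposition 3.2 gives
$$\mathcal E(Jf)-J\mathcal E(f)=JPf-PJf.\tag{7.1}$$
If $f$ is exact and has norm one, the error on $\{f,Jf\}$ is therefore at least $(1-\|PJf\|)/2$. It remains to make $\|PJf\|$ small.

If $J$ is a Kähler structure, then $\delta(Jdh)=0$ for every $h$, because $J$ is skew and the Hessian is symmetric. So $PJdh=0$.

If the holonomy is reducible, let $J$ be the reflection in a proper nonzero parallel subbundle. Locally $g$ is a corresponding product. Choose functions $t_1,t_2$ with unit gradient on the two factors, and put $t=t_1+t_2$. Then $\langle Jdt,dt\rangle=0$. For a nonzero cutoff $\eta$ in this neighborhood, set
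$$f_n=d\big(n^{-1}\eta\sin(nt)\big).$$
These forms tend weakly to 0, and their norms are bounded below. The functions $\delta(Jf_n)$ are uniformly bounded, since the term of order $n$ is a multiple of $\langle Jdt,dt\rangle$. We have $P=d\Delta^{-1}\delta$, and $d\Delta^{-1}$ is compact on $L^2$ functions of mean zero. So the sequence $PJf_n$ is precompact and weakly null, and it tends to 0 in norm. ∎

**Discussion.** On an oriented surface the obstruction also holds on average. Let $f_0$ be $f$ minus its harmonic part. For $J=\star$, the right side of (7.1) has norm $\|f_0\|$. For every $\star$-invariant input distribution and every network, it follows that
$$\mathbb E\|\mathcal N(g,f)-Pf\|^2\ge\tfrac14\,\mathbb E\|f_0\|^2 .$$
This includes centered Gaussian fields with independent, identically distributed components in a parallel orthonormal frame on a flat 2-torus. The decomposition experiment in [10] uses an extension of the architecture, and the bound shows that some extension is necessary.

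### 7.2 Removing the Obstruction

Call a network *split* if its layers have the form $u\mapsto\sigma(mu+m'Pu+bu)$, with two filters $m$ and $m'$.

**Theorem 7.2 (Universality on every geometry).** For every compact $K\subset\mathfrak M\times H$, a target is approximable by split networks if and only if it is odd.

*Proof.* Split networks are odd. For the converse, note that $P_g$ is norm-continuous in $g$, since it projects onto a fixed closed subspace with respect to a continuously varying inner product. It also commutes with filters.

Add the operators $mP$ to the operations defining $\mathcal W$ and $\mathcal V$ in the gated case. The proof of Proposition 4.2 is unchanged. In Theorem 4.5, the layer $mP+1-\chi_{2\Lambda}$ applies the new operation in the working band. So split networks are dense in the enlarged $\mathcal W$.

A smooth bundle endomorphism $A$ that commutes with $P$ is pointwise scalar. Indeed, $hA\,dh=A\,d(h^2/2)$ is exact, so $dh\wedge A\,dh=0$ at every zero of $h$. Thus every covector is an eigenvector of $A$.

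In Lemma 5.3, the projection onto the closure of $\Gamma$ now commutes with $P\oplus P$. Its four blocks are parallel and commute with $P$, so they are constant scalars. The subbundle filled by $\Gamma$ is therefore $T^*M\otimes\ell$ for a subspace $\ell\subset\mathbb R^2$. As it is the graph of a nonzero isometry, $E=T^*M$ and $J=\pm I$. The proof of Theorem 5.5 then uses only the oddness of $F$. ∎

## 8 Conclusion

The expressive power of GINO is determined by the holonomy group. A single channel approximates every continuous operator that commutes with its centralizer, uniformly over compact families of metrics. For generic metrics in dimension at least three, spectral multipliers and radial nonlinearities alone approximate all odd natural operators. On oriented surfaces, flat tori, products and Kähler manifolds, the same symmetry prevents the Helmholtz–Hodge projection from being learned, and a second multiplier removes the obstruction.

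Two questions remain open. One is to bound the depth, cutoff and parameter size needed for a given accuracy, especially near metrics with reducible or Kähler holonomy. The other is to describe geometrically the gate-free closure on metrics that are not primitive.
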